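\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SO}{\operatorname{SO}(3)}
\newcommand{\MI}{{\mathbb I}}
\renewcommand{\Re}{\mathbb R}
\newcommand{\Id}{I_{3\times 3}}

\title{The Least Torque Discontinuity of Global Rest-to-Rest Attitude Maneuvers under Torque and Rate Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies how small the discontinuity of a global attitude control strategy can be. The topological obstruction on the special orthogonal group can be bypassed by a torque that is continuous in time and jumps with the initial condition. We consider undisturbed rest-to-rest maneuvers that bring every attitude to a target at time $T$, under fixed limits on the torque and the angular rate, and we find the least jump of the torque in the supremum norm for large $T$. If all principal moments of inertia equal $I_1$, the infimum is exactly $8\pi I_1/T^2$. If exactly two are equal, it is of order $T^{-3}$. If all three are distinct, it is of order $e^{-\nu WT/2}$, where $W$ is the rate limit and $\nu$ is an explicit function of the inertia. In the last two cases, the upper and lower bounds agree up to a constant factor. The exponential rate is attained by a strategy with four continuous branches that uses the instability of the intermediate axis, and it cannot be attained by comparably small perturbations of a single nominal torque.
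\end{abstract}

\section{Introduction}

The attitude of a rigid body is a point of the special orthogonal group $\SO$, which is not contractible. Consequently, no continuous feedback renders an attitude globally asymptotically stable~\cite{BhaBer}, and related obstructions hold for time-varying and dynamic feedback~\cite{BerPerMou,BelKo}. A globally stabilizing control system has to contain a discontinuity somewhere.

Hybrid control systems place the discontinuity in time, by switching among several potential functions~\cite{MayTee}. The switch can be moved behind an integrator so that the torque itself remains continuous in time~\cite{WanTay}. Lee, Chang and Eun~\cite{LeeChaEun} avoid switching during the maneuver altogether. They shift the desired attitude toward the initial attitude about the Euler axis, and they let the shift decay. The only remaining discontinuity is in the dependence of the torque on the initial condition.

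Topology gives considerable information on the pattern of such discontinuities. A motion planner on $\SO$ needs four continuous branches~\cite{Far}, and the set on which a stabilizing feedback is discontinuous has a minimal topological complexity~\cite{Bar}. These results do not address the size of the discontinuity. For the controller of~\cite{LeeChaEun}, the jump of the torque is at least of order $T^{-2}$ for every body, where $T$ is the settling time (Section~\ref{sec:LB}). To the best of our knowledge, it has not been determined whether this can be improved.

The objective of this paper is to answer that question. We fix a torque limit $M>0$ and a rate limit $W>0$, and we consider undisturbed rest-to-rest maneuvers of duration $T$. For large $T$, the least jump $J_*(T)$ of the torque, measured in the supremum norm, depends on the principal moments of inertia as follows:
\begin{align*}
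J_*(T)&=8\pi I_1/T^2 &&\text{if } I_1=I_2=I_3,\\
J_*(T)&\asymp T^{-3} &&\text{if } I_1=I_2\neq I_3,\\
J_*(T)&\asymp e^{-\nu WT/2} &&\text{if } I_1<I_2<I_3.
\end{align*}
Here $\asymp$ denotes equality up to positive factors that are bounded above and below independently of $T$, and
\begin{equation}\label{eqn:nu}
\nu=\sqrt{\frac{(I_3-I_2)(I_2-I_1)}{I_1I_3}}.
\end{equation}
Thus, rotation about the Euler axis is optimal for a spherical body, and it is improved upon by an unbounded factor for every other body. The gain comes from the gyroscopic term, which the controller of~\cite{LeeChaEun} cancels.

The main difficulty is the upper bound in the third case. Two of its ingredients are known. The first is the instability of a spin about the intermediate axis~\cite{AshChiCus}, combined with the idea of steering by small perturbations that an instability amplifies~\cite{Shi}. We show that perturbing a single nominal torque cannot reach the optimal exponent. The second is the control of several systems by one input. Agrachev, Baryshnikov and Sarychev~\cite{AgrBarSar} treat the angular momenta of bodies with different inertias, and Agrachev and Sarychev~\cite{AgrSar} treat identical copies of generic driftless systems. We prove a version for identical triaxial bodies, including their attitudes, with an input that depends continuously on the target. It is applied to the four branches of the strategy, regarded as four copies of the body.

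The paper proceeds as follows. The problem is formulated in Section~\ref{sec:PF}. Lower bounds are derived in Section~\ref{sec:LB}. Matching strategies are constructed in Section~\ref{sec:GS}, where they are also realized as stabilizing shifted references. A numerical example follows.

\section{Problem Formulation}\label{sec:PF}

\subsection{Mathematical Preliminaries}

The Euclidean norm is denoted by $\|\cdot\|$, the operator norm by $\|\cdot\|_2$, and the supremum over time of the Euclidean norm by $\|\cdot\|_\infty$. The standard basis of $\Re^3$ is $e_1,e_2,e_3$, and the hat map is defined by $\hat vw=v\times w$. The distance $d(A,B)\in[0,\pi]$ between two attitudes is the rotation angle of $AB^T$.

Let $S^3$ be the group of unit quaternions with its round metric, which is bi-invariant. Vectors in $\Re^3$ are identified with pure quaternions. The double covering $\rho:S^3\to\SO$ is given by $\rho(q)v=qvq^{-1}$, and it increases distances by a factor of at most two. For $q\neq-1$, we write $\log q$ for the unique $v\in\Re^3$ with $e^v=q$ and $\|v\|<\pi$.

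\subsection{Attitude Dynamics and Control Objective}

In a principal frame, the inertia matrix is $\MI=\operatorname{diag}[I_1,I_2,I_3]$, and the equations of motion are
\begin{equation}\label{eqn:EOM}
\dot R=R\hat\Omega,\qquad \MI\dot\Omega=(\MI\Omega)\times\Omega+\tau .
\end{equation}
The first equation lifts to $\dot q=\frac12q\Omega$. The body is \textit{spherical} if $I_1=I_2=I_3$, \textit{axisymmetric} if $I_1=I_2\ne I_3$, and \textit{triaxial} if $I_1<I_2<I_3$. Every body is of one of these types in a suitable right-handed frame. If $(q(t),\Omega(t),\tau(t))$ is a solution, then so are
\begin{gather}
(q(-t),\,-\Omega(-t),\,\tau(-t)),\label{eqn:rev}\\
(q(at),\,a\Omega(at),\,a^2\tau(at)),\quad a>0.\label{eqn:slow}
\end{gather}

An \textit{input} of duration $T$ is a smooth function $\tau:\Re\to\Re^3$ supported in $[0,T]$. A concatenation of inputs is again an input. The \textit{increment} $q(0)^{-1}q(T)$ depends only on $\tau$ and $\Omega(0)$, and its image under $\rho$ is the \textit{net rotation}. A \textit{maneuver} is an input that takes $\Omega(0)=0$ to $\Omega(T)=0$. For fixed $M,W>0$, a motion is \textit{admissible} if
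\[
\|\tau\|_\infty\le M,\qquad \|\Omega\|_\infty\le W .
\]

A \textit{global strategy} of duration $T$ assigns to each $A\in\SO$ an admissible maneuver $\tau_A$ that takes $R(0)=A$ to $R(T)=\Id$. No regularity with respect to $A$ is assumed. Its \textit{jump} and its \textit{spread} are
\begin{align*}
J&=\lim_{r\downarrow0}\ \sup_{d(A,B)<r}\|\tau_A-\tau_B\|_\infty,\\
\Sigma&=\sup_{A,B}\|\tau_A-\tau_B\|_\infty\ \ge J.
\end{align*}
The jump is the modulus of discontinuity of $A\mapsto\tau_A$ in the sense of~\cite{DubSch}. We wish to find its infimum $J_*(T)$ over all global strategies of duration $T$. Constants denoted by $C$ or implied by $O(\cdot)$ may depend on $\MI$, $M$ and $W$, but not on $T$ or the initial condition.

Two elementary motions are used repeatedly. Let $h$ be a smooth function with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$. For $\|v\|\le\pi$, the \textit{fixed-axis maneuver} of duration $L$ is
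\begin{equation}\label{eqn:axis}
\Omega=\frac{h'}{L}v,\qquad \tau=\frac{h''\,\MI v-(h')^2(\MI v)\times v}{L^2},
\end{equation}
where $h'$ and $h''$ are evaluated at $t/L$. Its net rotation is $\exp\hat v$, its torque is $O(\|v\|/L^2)$, and it is admissible for large $L$. Next, spins are started and stopped with a fixed smooth ramp $\beta:\Re\to[0,1]$ such that $\beta=0$ on $(-\infty,0]$, $\beta=1$ on some interval $[t_0,\infty)$, and
\begin{equation}\label{eqn:ramp}
\lambda_{\max}(\MI)\,W\,\|\dot\beta\|_\infty\le M/4 .
\end{equation}

Finally, we put Euler's equation in normal form. For an axisymmetric body, let $\kappa=(I_3-I_1)/I_1\neq0$. Then
\begin{equation}\label{eqn:axi}
\begin{gathered}
\dot\Omega_1=-\kappa\Omega_2\Omega_3+\tau_1/I_1,\quad
\dot\Omega_2=\kappa\Omega_3\Omega_1+\tau_2/I_1,\\
\dot\Omega_3=\tau_3/I_3 .
\end{gathered}
\end{equation}
For a triaxial body, let
\begin{gather*}
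k_1=\frac{I_3-I_2}{I_1},\quad k_2=\frac{I_3-I_1}{I_2},\quad k_3=\frac{I_2-I_1}{I_3},\\
P=\operatorname{diag}\big[\sqrt{k_2k_3},\sqrt{k_1k_3},\sqrt{k_1k_2}\big].
\end{gather*}
The variables $x=P\Omega$ and $u=P\MI^{-1}\tau$ satisfy
\begin{equation}\label{eqn:tri}
\dot x=f(x)+u,\qquad f(x)=(-x_2x_3,\;x_3x_1,\;-x_1x_2),
\end{equation}
and the Jacobian of $f$ is
\begin{equation}\label{eqn:Df}
Df(x)=\begin{bmatrix}0&-x_3&-x_2\\ x_3&0&x_1\\ -x_2&-x_1&0\end{bmatrix}.
\end{equation}
Its symmetric part has the eigenvalues $0$ and $\pm x_2$. Since $x_2=\nu\Omega_2$, every admissible motion satisfies
\[
|x_2|\le\lambda,\qquad\text{where }\lambda=\nu W .
\]

\section{Lower Bounds}\label{sec:LB}

Throughout this section, only the boundedness and measurability of the torque are used, and not its smoothness. We first bound the jump, and then the spread.

\subsection{Bounds on the Jump}

The following lemma is a quantitative form of the familiar sign ambiguity of quaternions.

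\begin{lemma}\label{lem:split}
For any global strategy and any $r\in(0,\pi)$, there are attitudes $A,B$ with $d(A,B)<r$ whose angular velocities satisfy
\begin{equation}\label{eqn:split}
\int_0^T\|\Omega_A-\Omega_B\|\,dt\ge2\pi-r .
\end{equation}
\end{lemma}

\begin{proof}
For $q\in S^3$, let $s(q)\in\{1,-1\}$ be the endpoint of the lifted motion that starts from $q$ under $\tau_{\rho(q)}$. Then $s(-q)=-s(q)$. By subdividing a path from $1$ to $-1$, we find two points at a distance less than $r/2$ at which $s$ has opposite signs. Let $q_A(t)$ and $q_B(t)$ be the motions issued from them. The quotient $c=q_Aq_B^{-1}$ satisfies
\[
\dot c=\tfrac12q_A(\Omega_A-\Omega_B)q_B^{-1}.
\]
It starts within $r/2$ of $1$ and ends at $-1$, so its length is at least $\pi-r/2$.
\end{proof}

In particular, the two attitudes are a half turn apart at some instant. This separation of the motions cannot be reduced by any strategy. The next theorem bounds the difference of the torques that is needed to produce it.

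\begin{theorem}\label{thm:LB}
The jump of every global strategy of duration $T$ satisfies the following.
\begin{itemize}
\item[(i)] For a spherical body, $J\ge8\pi I_1/T^2$.
\item[(ii)] For an axisymmetric body,
\[
J\ge2\pi\left[\frac{|\kappa|WT^3}{24I_3}+\left(\frac1{I_1}+\frac1{I_3}\right)\frac{T^2}4\right]^{-1}.
\]
\item[(iii)] For a triaxial body,
\[
J\ge\frac{\pi\lambda^2}{\|P^{-1}\|_2\,\|P\MI^{-1}\|_2}\,e^{-\lambda T/2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $A,B$ from Lemma~\ref{lem:split}, and let
\[
D=\Omega_A-\Omega_B,\quad \delta=\|\tau_A-\tau_B\|_\infty,\quad m(t)=\min\{t,T-t\}.
\]
Since $D(0)=D(T)=0$, each differential inequality below can be integrated from the nearer endpoint. Note that $\int_0^Tm\,dt=T^2/4$ and $\int_0^Tm^2dt=T^3/12$.

(i) Here $I_1\dot D=\tau_A-\tau_B$, so $\|D\|\le\delta m/I_1$.

(ii) By (\ref{eqn:axi}), $|D_3|\le\delta m/I_3$. Let $\omega=\Omega_1+\mathrm i\Omega_2$ and $z=\omega_A-\omega_B$. Then
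\[
\dot z=\mathrm i\kappa\Omega_{A,3}\,z+\mathrm i\kappa D_3\,\omega_B+\zeta,\qquad|\zeta|\le\delta/I_1 .
\]
The first term does not change $|z|$, and $|\omega_B|\le W$. Therefore
\[
\|D\|\le|z|+|D_3|\le\delta\left(\frac{|\kappa|Wm^2}{2I_3}+\frac m{I_1}+\frac m{I_3}\right).
\]

(iii) Let $z=x_A-x_B=PD$. As $f$ is quadratic,
\[
\dot z=Df\big(\tfrac12(x_A+x_B)\big)z+u_A-u_B .
\]
The symmetric part of this matrix has norm at most $\lambda$. By Gronwall's inequality, $\|z\|\le\|P\MI^{-1}\|_2\,\delta\,e^{\lambda m}/\lambda$, and hence
\[
\int_0^T\|D\|\,dt\le\frac{2\delta}{\lambda^2}\|P^{-1}\|_2\|P\MI^{-1}\|_2\,e^{\lambda T/2}.
\]

In each case, compare the integral of $\|D\|$ with (\ref{eqn:split}), and let $r\downarrow0$.
\end{proof}

For comparison, consider the controller of~\cite[Section III-B]{LeeChaEun} with $R_d=\Id$ and $\Omega(0)=0$. Suppose that, as in the examples there, its parameters depend on $R(0)=\exp(\theta_0\hat n)$ only through $\theta_0$. The motion is then $\exp(\theta(t)\hat n)$, with $\theta(t)$ independent of $n$. Take $n$ along an axis of largest inertia. The initial attitudes for $n$ and $-n$ merge as $\theta_0\to\pi$, while their torques are $\pm\lambda_{\max}(\MI)\ddot\theta n$. If the attitude error is at most $\pi/2$ at time $T$, then $\|\ddot\theta\|_\infty\ge(2\theta_0-\pi)/T^2$. The jump is therefore at least $2\pi\lambda_{\max}(\MI)/T^2$, for any gains and any inertia.

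\subsection{Bound on the Spread}

The simplest way to obtain a small jump is to keep all torques close to one nominal torque. For a triaxial body, this cannot match Theorem~\ref{thm:LB}. The proof uses the ellipsoid covering method of~\cite{DouOes}.

\begin{theorem}\label{thm:spread}
For a triaxial body, the spread of every global strategy of duration $T$ satisfies $\Sigma\ge e^{-(\lambda/3+o(1))T}$ as $T\to\infty$, where $o(1)$ does not depend on the strategy.
\end{theorem}

\begin{proof}
Apply all maneuvers of the strategy to the common initial state $(x,q)=(0,1)$, and let $K_t$ be the set of the resulting states at time $t$. For $t\ge T$, the set $K_t$ projects onto $\SO$.

A variation $(\delta x,\delta q)$ under a fixed torque, with $\xi=2\,\delta q\,q^{-1}$, satisfies
\[
\delta\dot x=Df(x)\,\delta x,\qquad \dot\xi=RP^{-1}\delta x .
\]
Fix $\epsilon>0$, and use the metric $\|\delta x\|^2+\epsilon^2\|\xi\|^2$. In the coordinates $(\delta x,\epsilon\xi)$, the symmetric part of the coefficient matrix has eigenvalues within $\epsilon\|P^{-1}\|_2$ of $x_2,-x_2,0,0,0,0$. By Liouville's formula, volumes of every dimension grow at a rate of at most $\lambda'=\lambda+6\epsilon\|P^{-1}\|_2$ along an admissible motion. Hence, over a time $L$, the product of those singular values of the linearized flow that exceed one is at most $e^{\lambda'L}$.

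Fix $L$, and consider a ball of radius $r$ centered on one of the motions. Its image under the linearized flow is covered by $C_0e^{\lambda'L}$ balls of radius $r/8$, where $C_0$ is an absolute constant. The flows over a time $L$ have uniformly bounded second derivatives on bounded sets, so the linearization error is at most $r/8$ if $r\le r_0(L,\epsilon)$. Replacing the torque of the center by another torque of the strategy moves the image by at most $C_1\Sigma$, where $C_1=C_1(L,\epsilon)$.

Let $r=4C_1\Sigma$, and suppose $r\le r_0$. The motions that are in the ball at time $t$ then lie in $C_0e^{\lambda'L}$ balls of radius $r/2$ at time $t+L$. They therefore lie in that many balls of radius $r$ centered in $K_{t+L}$. Since $K_0$ is a point, and since covering $\SO$ requires at least $c\,r^{-3}$ balls for some $c=c(\epsilon)>0$, induction gives
\[
r^3\ge c\,(C_0e^{\lambda'L})^{-\lceil T/L\rceil}.
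\]
Thus either this inequality holds or $r>r_0$. Let $T\to\infty$, then $L\to\infty$, and then $\epsilon\to0$.
\end{proof}

\section{Global Strategies Attaining the Bounds}\label{sec:GS}

The three types of bodies are now treated in turn. We call a strategy \textit{reducible} if its maneuver for $A=\Id$ can be deformed to zero, continuously in $\|\cdot\|_\infty$, through admissible maneuvers of the same duration with net rotation $\Id$. This property is used in Section~\ref{sec:stab} to obtain stability.

\subsection{Strategies for Symmetric Bodies}

\begin{theorem}\label{thm:sph}
For a spherical body and any $T>\max\{2\pi/W,\sqrt{4\pi I_1/M}\}$, we have $J_*(T)=8\pi I_1/T^2$. The infimum is approached by reducible strategies.
\end{theorem}

\begin{proof}
Write $A^T=\exp\hat v$ with $\|v\|\le\pi$, and use (\ref{eqn:axis}) with $L=T$. Smoothing the bang-bang profile gives $h$ with $|h'|\le2+\epsilon$ and $|h''|\le4+\epsilon$. These maneuvers are admissible for small $\epsilon$, their spread is at most $2\pi I_1(4+\epsilon)/T^2$, and the maneuver for $A=\Id$ is zero. The opposite inequality is Theorem~\ref{thm:LB}(i).
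\end{proof}

For an axisymmetric body, the gyroscopic term supplies one more integration. A torque of order $T^{-3}$ about the symmetry axis produces an axial rate of order $T^{-2}$, which a transverse spin converts into a transverse rate of order $T^{-1}$.

\begin{lemma}\label{lem:axi}
Let the body be axisymmetric. For large $L$, there are admissible maneuvers $\tau^\alpha$ of duration $5L$, indexed by $\alpha\in[-\pi,\pi]$, such that $\|\tau^\alpha-\tau^0\|_\infty=O(L^{-3})$ and the net rotation of $\tau^\alpha$ is $\exp(\alpha\hat e_2)+O(L^{-1})$. The maneuver $\tau^0$ is a spin about $e_1$ through a total signed angle of zero.
\end{lemma}

\begin{proof}
Let $L\ge4t_0$, and define
\begin{align*}
s(t)&=\tfrac12W\beta(t)\beta(L-t),\\
w(t)&=-s(t)+s(t-L)+s(t-3L)-s(t-4L).
\end{align*}
The angle $\phi(t)=\int_0^tw$ vanishes on $[2L,3L]$ and at $5L$. Fix a smooth function $b$ that is supported in $[\frac54,\frac{15}4]$ and equals one on $[\frac74,\frac{13}4]$. Prescribe
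\[
\Omega(t)=\Big(w(t),\ \frac\alpha Lb(t/L),\ \frac{2\alpha}{\kappa WL^2}b'(t/L)\Big).
\]
Since $w(t)=W/2$ wherever $b'(t/L)\ne0$, the torque given by (\ref{eqn:axi}) is
\[
\tau^\alpha=\Big(I_1\dot w+\frac{2I_1\alpha^2bb'}{WL^3},\ \ 0,\ \ \frac{2I_3\alpha b''}{\kappa WL^3}\Big).
\]
This shows the bound on $\tau^\alpha-\tau^0$. Admissibility for large $L$ follows from (\ref{eqn:ramp}) and $|w|\le W/2$.

Next, let $R(0)=\Id$ and $Q=R\exp(-\phi\hat e_1)$. Then
\[
\dot Q=Q\hat v,\qquad v=\exp(\phi\hat e_1)(0,\Omega_2,\Omega_3)=O(L^{-1}).
\]
The vector $v$ vanishes on $[0,L]$ and $[4L,5L]$, and it equals $\alpha e_2/L$ on $[2L,3L]$.

On $[L,2L]$, the primitive $V(t)=\int_L^tv$ is $O(L^{-1})$. Indeed, the term containing $\Omega_3$ and the two ramps of length $t_0$ each contribute $O(L^{-1})$. Between the ramps, $\dot\phi=W/2$, and the term containing $\Omega_2$ is integrated by parts, using the fact that the supremum and the total variation of $\Omega_2$ are $O(L^{-1})$. It follows that
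\[
Q(2L)-Q(L)=Q(2L)\hat V(2L)-\int_L^{2L}Q\hat v\hat V\,dt=O(L^{-1}).
\]
The same argument applies on $[3L,4L]$. Hence $R(5L)=Q(5L)=\exp(\alpha\hat e_2)+O(L^{-1})$.
\end{proof}

\begin{theorem}\label{thm:axi}
For an axisymmetric body and all sufficiently large $T$, there is a reducible global strategy with $J\le\Sigma\le CT^{-3}$. Consequently, $J_*(T)\asymp T^{-3}$.
\end{theorem}

\begin{proof}
Let $L=T/16$. By the symmetry about $e_3$, Lemma~\ref{lem:axi} also holds with $e_1$ and $e_2$ exchanged. Choose Euler angles $\alpha_j\in[-\pi,\pi]$ with
\[
A^T=\exp(\alpha_1\hat e_2)\exp(\alpha_2\hat e_1)\exp(\alpha_3\hat e_2),
\]
and apply the three corresponding maneuvers. The remaining attitude error is $O(L^{-1})$. It is removed exactly by (\ref{eqn:axis}) in time $L$, with a torque that is $O(L^{-3})$.

For $A=\Id$, choose all angles to be zero. Every $\tau_A$ is within $O(L^{-3})$ of this maneuver. It consists of three principal spins through zero total angle, so multiplying it by a factor in $[0,1]$ shows reducibility. The lower bound is Theorem~\ref{thm:LB}(ii).
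\end{proof}

\subsection{Simultaneous Steering of Triaxial Bodies}

Consider $N$ copies of a triaxial body that receive the same torque. Let $\mathcal C$ be the set of $N$-tuples of pairwise distinct angular velocities. It is connected and invariant under the motion, and the state space is $\mathcal C\times(S^3)^N$. The limits $M$ and $W$ are not imposed in this subsection. Solutions exist for all time, since the gyroscopic term preserves $\|\MI\Omega\|$.

For polynomial maps $F,\varphi:\Re^3\to\Re^3$, let $(F,\varphi)$ denote the vector field $\dot x=F(x)$, $\dot q=\frac12q\varphi(x)$. The Lie bracket is
\begin{align*}
[(F,\varphi),(G,\psi)]=(&DG\,F-DF\,G,\\
&D\psi\,F-D\varphi\,G+\varphi\times\psi).
\end{align*}
The drift is $Z=(f,P^{-1}x)$, and the control fields are $(u,0)$ with $u$ constant. In the Lie algebra that they generate, let $\mathcal L$ be the ideal generated by the control fields. All fields act on the $N$ copies diagonally, which preserves brackets.

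\begin{lemma}\label{lem:rank}
The fields of $\mathcal L$ span the tangent space at every point of $\mathcal C\times(S^3)^N$.
\end{lemma}

\begin{proof}
The ideal contains $[(u,0),Z]=(Df(u)x,P^{-1}u)$. By (\ref{eqn:Df}), $Df(e_1)$ and $Df(e_3)$ generate $\mathfrak{so}(3)$, while $Df(e_2)$ is nonzero, symmetric and traceless. The symmetric traceless matrices form an irreducible $\mathfrak{so}(3)$-module, so these three matrices generate $\mathfrak{sl}(3,\Re)$. The above fields thus generate a subalgebra of $\mathfrak{sl}(3,\Re)\oplus\mathfrak{so}(3)$ that projects onto both summands. The summands are simple and not isomorphic, so it is the whole sum. Therefore, $\mathcal L$ contains $(Hx,c)$ for every traceless $H$ and every $c\in\Re^3$.

Let $\ell$ be a nonzero linear form, and let $\ell(w)=0$. Then $\mathcal L$ contains
\[
[(\ell w,0),[Z,(0,c)]]=(0,\ell\,(P^{-1}w\times c)).
\]
The vectors $P^{-1}w\times c$ span $\Re^3$, so $(0,\ell c)\in\mathcal L$ for every $c$. From $[(0,\ell c),(0,\ell^kc')]=(0,\ell^{k+1}c\times c')$, we obtain
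\begin{equation}\label{eqn:vert}
(0,\ell^kc)\in\mathcal L\quad\text{for all }k\ge0,\ c\in\Re^3 .
\end{equation}

Let $\mathcal L_1$ be the Lie algebra formed by the first components of $\mathcal L$. For $H=\operatorname{diag}[1,2,-3]$, bracketing with $Hx$ multiplies the three terms $f_ie_i$ of $f$ by $-2$, $-4$ and $6$. The first three iterated brackets therefore separate these terms, and $x_1x_2e_3\in\mathcal L_1$. The fields of $\mathcal L_1$ that are homogeneous of a given degree form a finite-dimensional $\mathfrak{sl}(3,\Re)$-module. This space is invariant under $\operatorname{SL}(3,\Re)$ and under scalings, and hence under every linear change of coordinates. Using $[x_1^ke_2,x_1x_2e_3]=x_1^{k+1}e_3$, induction on $k$ gives
\begin{equation}\label{eqn:shear}
\ell^kw\in\mathcal L_1\quad\text{for all }k\ge0,\ \ell(w)=0 .
\end{equation}

Given $N$ distinct values of $x$, choose two independent linear forms $\ell$, each of which separates them. Their kernels together span $\Re^3$. By Lagrange interpolation in $\ell$, the fields (\ref{eqn:shear}) span all variations of the $N$ velocities. Likewise, the fields (\ref{eqn:vert}) span all variations of the $N$ attitudes with the velocities fixed.
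\end{proof}

A torque is called \textit{regular} at $X\in\mathcal C$ if the endpoint map, which sends a torque to the final velocities and increments of the $N$ bodies started at $X$, has a surjective differential there. This map is continuously differentiable on $L^1$, and inputs are dense in $L^1$. Thus a regular torque can be replaced by a regular input, and the differential remains surjective on a finite-dimensional space of inputs. A regular input followed by any input is regular.

The next proof applies standard arguments on nonsingular controls and Lie extensions~\cite{Son,Jur}.

\begin{lemma}\label{lem:reg}
For any $X,Y\in\mathcal C$, there is an input that is regular at $X$ and takes $X$ to $Y$.
\end{lemma}

\begin{proof}
First, we show that a regular input exists at every $X$. Among integrable torques of all durations, choose one for which the rank of the differential is maximal. Let $z$ be its endpoint and $\mathcal V$ the image of its differential. Continue it by constant controls $u_1,\dots,u_n$ for times $s_1,\dots,s_n>0$, and let $\Phi$ be the flow of this continuation. The new image contains $\Phi_*\mathcal V$. It also contains the control fields at $\Phi(z)$, as is seen from variations concentrated near the final time. By maximality, the pullback by $\Phi$ of any control field, evaluated at $z$, lies in $\mathcal V$. Differentiating with respect to $s_1,\dots,s_n$ at zero shows that
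\[
\operatorname{ad}_{Z+(u_1,0)}\cdots\operatorname{ad}_{Z+(u_n,0)}(u,0)
\]
lies in $\mathcal V$ at $z$, for every $n\ge0$. These fields span $\mathcal L$, so $\mathcal V$ is the whole tangent space by Lemma~\ref{lem:rank}.

Next, we show that the velocities reachable from $X$ are dense in $\mathcal C$. Each input induces a map of $\Re^3$ through (\ref{eqn:tri}). Let $\Gamma$ be the closure of the set of these maps under uniform convergence on compact sets. It is closed under composition, and it contains the forward flow of $f+u$ for every constant $u$. Short pulses show that it contains all translations.

For $e\in\Re^3$ and $s>0$, the control $u=-f(se)$ and the substitution $x=se+y$ give $\dot y=sDf(e)y+f(y)$. Following this flow for the time $1/s$ and letting $s\to\infty$ shows that $\exp(Df(e))\in\Gamma$. Hence $\Gamma$ contains the group generated by these matrices, which is $\operatorname{SL}(3,\Re)$. The linear map $Hx=-(x_3,x_2,x_1)$ has determinant one and satisfies $f(Hx)=-Hf(x)$. Conjugation by $H$ shows that $\Gamma$ also contains the backward flow of $f$.

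By the Chow--Rashevskii theorem~\cite{Jur}, a family of complete vector fields whose brackets span every tangent space of a connected manifold generates a transitive group. By Lemma~\ref{lem:rank}, this applies on $\mathcal C$ to $f$ and the constant fields. The group that they generate is contained in $\Gamma$, which proves density.

Finally, a regular input at $-Y$ shows that the velocities reachable from $-Y$ contain a nonempty open set $O$. By (\ref{eqn:rev}), every point of $-O$ can be steered to $Y$. Starting from $X$, apply a regular input, then steer into $-O$ by density, and then steer to $Y$.
\end{proof}

\begin{lemma}\label{lem:common}
For any $X,Y\in\mathcal C$, there are a time $t_1$, a compact neighborhood $\mathcal N$ of $(X,Y)$, and inputs $\tau[X',Y',r]$ of duration $t_1$ with the following properties. They are defined and continuous in $\|\cdot\|_\infty$ for $(X',Y')\in\mathcal N$ and $r\in(\Re^3)^N$ with $\|r_i\|\le\pi$. The input $\tau[X',Y',r]$ takes the $i$-th body from the angular velocity $X'_i$ to $Y'_i$ with the increment $e^{r_i}$.
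\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg}, choose regular inputs from $X$ to $X$ and from $X$ to $Y$. Let $h_0,h_1\in(S^3)^N$ be their increments. The implicit function theorem gives $\epsilon>0$ and two continuous families of inputs of fixed durations. The first takes any $X'$ within $\epsilon$ of $X$ to $X$, with any prescribed increment within $\epsilon$ of $h_0$. The second takes $X$ to any $Y'$ within $\epsilon$ of $Y$, with the increment $h_1$.

Fix an integer $n>2\pi\sqrt N/\epsilon$. Write $h_1^{-1}h_0^{-n}=e^c$ with $\|c_i\|\le\pi$, where all operations are componentwise. For $0\le j\le n$, let $\gamma_j=e^{jr/n}e^{jc/n}$, and for $j\ge1$ let
\[
h^{(j)}=h_0^{-(j-1)}\,\gamma_{j-1}^{-1}\gamma_j\,h_0^{\,j}.
\]
By bi-invariance, $h^{(j)}$ is within $2\pi\sqrt N/n<\epsilon$ of $h_0$. The product telescopes to
\[
h^{(1)}\cdots h^{(n)}h_1=e^re^ch_0^nh_1=e^r .
\]
Concatenate $n$ inputs of the first family with the increments $h^{(1)},\dots,h^{(n)}$, the first starting from $X'$ and the others from $X$. Then append the input of the second family that ends at $Y'$.
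\end{proof}

\subsection{Strategy for Triaxial Bodies}

The strategy has three phases. In the first, a spin about the intermediate axis amplifies one of four exponentially small perturbations. In the second, one torque serves all four outcomes. The third is the time reversal of the first. We begin with the amplifying motions, which must approach the rate limit without exceeding it.

\begin{lemma}\label{lem:unst}
For a triaxial body, there are a smooth torque $\tau_s$ on $(-\infty,0]$ and solutions $\Omega_a$ under this same torque, defined for small $a\ge0$, with the following properties.
\begin{itemize}
\item[(i)] The torque $\tau_s$ and the solution $\Omega_0$ are parallel to $e_2$ and vanish near $t=0$.
\item[(ii)] $\|\tau_s\|_\infty\le M/2$ and $\|\Omega_a\|_\infty\le W$.
\item[(iii)] $\|\Omega_a-\Omega_0\|+\|\dot\Omega_a-\dot\Omega_0\|\le Cae^{\lambda t}$.
\item[(iv)] $\Omega_a(0)=aP^{-1}(e_1-e_3)+O(a^2)$.
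\end{itemize}
\end{lemma}

\begin{proof}
Choose $t_2>0$ with $I_2W\lambda e^{-\lambda t_2}\le M/4$, and let
\[
y(t)=\lambda(1-e^{\lambda t})\,\beta(-t-t_2),\qquad \tau_s=\frac{I_2}\nu\,\dot y\,e_2 .
\]
Then $\|\tau_s\|_\infty\le M/2$ by (\ref{eqn:ramp}). As $\lambda-y$ is integrable on $(-\infty,0]$, the function $E(t)=\exp(-\int_t^0y)$ is at most $Ce^{\lambda t}$.

The curve $x=(p,\,y-\eta,\,-p)$ solves (\ref{eqn:tri}) with $u=\dot ye_2$ if $\dot p=(y-\eta)p$ and $\dot\eta=p^2$. These equations hold if
\[
p(t)=aE(t)\exp\Big(\int_t^0\eta\Big),\qquad \eta(t)=\int_{-\infty}^tp^2 .
\]
Consider the continuous functions with $0\le\eta\le e^{2\lambda t}$, with the norm $\sup e^{-2\lambda t}|\eta|$. On this complete metric space, $\int_t^0\eta\le1/(2\lambda)$. The map $\eta\mapsto\int_{-\infty}^tp^2$ therefore has values of norm $O(a^2)$ and a Lipschitz constant $O(a^2)$. For small $a$, it has a fixed point, which satisfies
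\[
|p|\le Cae^{\lambda t},\qquad 0\le\eta\le Ca^2e^{2\lambda t},\qquad p(0)=a .
\]
With $\Omega_a=P^{-1}x$, this gives (i), (iii) and (iv). Finally,
\[
\|\Omega_a\|\le W(1-e^{\lambda t})+Cae^{\lambda t}\le W
\]
for small $a$.
\end{proof}

\begin{theorem}\label{thm:tri}
For a triaxial body and all sufficiently large $T$, there is a reducible global strategy with $J\le Ce^{-\nu WT/2}$. It selects among four families of maneuvers, each of which is continuous on $\SO$. Consequently, $J_*(T)\asymp e^{-\nu WT/2}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:common} to four bodies, indexed by $i=0,1,2,3$, with $X_i=iP^{-1}(e_1-e_3)$ and $Y=-X$. By Lemma~\ref{lem:unst}(iv), $X'_i=\Omega_{ia}(0)/a$ tends to $X_i$ as $a\downarrow0$. Thus $(X',-X')\in\mathcal N$ for small $a$. Let $\mu[r]$ be the input $\tau[X',-X',r]$, slowed by the factor $a$ as in (\ref{eqn:slow}). It takes $\Omega_{ia}(0)$ to $-\Omega_{ia}(0)$ with the increment $e^{r_i}$, for all four $i$.

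By compactness, the torques and velocities in Lemma~\ref{lem:common} are uniformly bounded. Those of $\mu[r]$ are therefore $O(a^2)$ and $O(a)$. We fix $a>0$, independently of $T$, so small that all of these motions are admissible. Define $L$ by $T=2L+t_1/a$, and assume $L\ge t_0+t_2$.

The first phase of the $i$-th branch is the motion
\[
\Omega^i(t)=\beta(t+L)\,\Omega_{ia}(t),\qquad -L\le t\le0,
\]
translated in time to start at zero. Let $\tau^i$ be its torque, as given by (\ref{eqn:EOM}), and let $g_i$ be its increment. After the ramp, all four torques equal $\tau_s$. During the ramp, Lemma~\ref{lem:unst}(iii) applies with $t\le t_0-L$. Hence
\begin{equation}\label{eqn:close}
\|\tau^i-\tau^0\|_\infty\le Ce^{-\lambda L}.
\end{equation}
Since $\Omega^0$ is a principal spin, (\ref{eqn:ramp}) gives $\|\tau^0\|_\infty\le3M/4$. Each $\tau^i$ is thus an input, and the first phase is admissible for large $L$.

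The third phase is the reversal (\ref{eqn:rev}) of the first. It takes $-\Omega_{ia}(0)$ to rest with the increment $g_i^{-1}$, and it also satisfies (\ref{eqn:close}).

It remains to choose $r$. Fix a continuous function $\chi:[0,1]\to[0,1]$ that vanishes on $[0,\frac14]$ and equals one on $[\frac12,1]$. Let $q=(q_0,q_1,q_2,q_3)$ be a lift of $A$, with the scalar part $q_0$. If $q_i=0$, set $v_i(A)=0$. Otherwise, choose the sign of $q$ such that $q_i>0$, which excludes $q=-1$, and set
\[
v_i(A)=\chi(q_i)\log q .
\]
Each $v_i$ is continuous on $\SO$ and satisfies $\|v_i\|\le\pi$ and $v_i(\Id)=0$. The second phase of every branch is the same input $\mu[r(A)]$, where
\[
r_i(A)=-g_i^{-1}v_i(A)\,g_i .
\]
The total increment of the $i$-th branch is then
\[
g_i\,e^{r_i(A)}g_i^{-1}=e^{-v_i(A)}.
\]

The strategy selects the smallest $i$ with $|q_i|\ge\frac12$, which exists because $\|q\|=1$. For this $i$, we have $\rho(e^{v_i(A)})=A$, so the body arrives at $\Id$. The first and third phases depend on $A$ only through $i$, and the second phase is continuous in $A$ and independent of $i$. By (\ref{eqn:close}), the jump is $O(e^{-\lambda L})=O(e^{-\lambda T/2})$.

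Finally, we verify reducibility. For $A=\Id$, the branch $i=0$ is selected. It consists of a rest-to-rest spin about $e_2$, the maneuver $\mu[0]$ with increment $1$, and the opposite spin. Scale both spins to zero by a common factor. What remains is a smooth loop in $S^3$ based at $1$, which does not depend on $T$. It misses some point of $S^3$, so it contracts linearly to $1$ in a stereographic chart. The maneuvers that follow the contracting loops form a compact family, and they are all admissible after slowing by a factor independent of $T$. For large $T$, there is enough time to slow the loop continuously by that factor and then to contract it.

The lower bound is Theorem~\ref{thm:LB}(iii).
\end{proof}

Four branches are the fewest possible, as the Lusternik--Schnirelmann category of $\SO$ is four when counted as a number of sets~\cite{Far}. The same strategy therefore has the least number of branches and, up to a constant factor, the least jump. By Theorem~\ref{thm:spread}, its spread is exponentially larger than its jump. This distinguishes triaxial bodies from symmetric ones, for which the two quantities can be made comparable at the optimal order.

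\subsection{Stabilization with Shifted References}\label{sec:stab}

The strategies of Theorems~\ref{thm:axi} and~\ref{thm:tri} spin the body even when it starts at the target. The following corollary removes this defect, and it allows an initial angular velocity.

\begin{corollary}\label{cor:stab}
For any body and all sufficiently large $T$, one can assign an input to every initial state with $\|\MI\Omega(0)\|\le\lambda_{\min}(\MI)W$ such that the following hold.
\begin{itemize}
\item[(i)] The motion is admissible, and $(R(t),\Omega(t))=(\Id,0)$ for $t\ge T$.
\item[(ii)] The jump of the input with respect to the initial state $(R(0),\Omega(0))$ is at most $CJ_*(T)$.
\item[(iii)] For all $t\ge0$,
\[
\|R(t)-\Id\|+\|\Omega(t)\|\le C\big(\|R(0)-\Id\|+\|\Omega(0)\|\big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
Let $\xi$ be the torque-free angular velocity with $\xi(0)=\Omega(0)$. As $\|\MI\xi\|$ is constant, $\|\xi\|\le W$. Let $\sigma(t)=\int_0^t(1-\beta)$. The motion $\Omega=\dot\sigma\,\xi(\sigma)$ has the torque $-\dot\beta\,\MI\xi(\sigma)$. It is admissible, it depends continuously on the initial state, and it comes to rest at time $t_0$. Write the attitude at that time as $\exp(\theta\hat n)$ with $\theta\in[0,\pi]$ and $\|n\|=1$.

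Next, apply a fixed-axis maneuver of a fixed, sufficiently long duration, with $v=-\min\{\theta,\pi-\theta\}\,n$. This vector is continuous on $\SO$, as it vanishes at $\theta=0$ and $\theta=\pi$. The resulting attitude $A$ is continuous in the initial state, and $A=\Id$ when $\theta\le\pi/2$.

For the remaining time, take a reducible strategy from Theorem~\ref{thm:sph}, \ref{thm:axi} or~\ref{thm:tri}. Let $\tau^{(s)}$, $s\in[0,1]$, be its deformation from $\tau^{(0)}=0$ to $\tau^{(1)}=\tau_{\Id}$. Choose a continuous function $s(\theta)\in[0,1]$ that is zero for $\theta\le\pi/4$ and one for $\theta\ge\pi/2$, and apply
\[
\tau_A+\tau^{(s(\theta))}-\tau^{(1)}.
\]
This equals $\tau^{(s(\theta))}$ for $\theta\le\pi/2$ and $\tau_A$ otherwise, which shows (i). It differs from $\tau_A$ by a continuous function of the initial state. The first two steps take a time independent of $T$, so (ii) follows from the three theorems.

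During the first two steps, the left side of (iii) is at most a constant multiple of the initial error, and so is $\theta$. If $\theta\le\pi/4$, the body then stays at the target. Otherwise, the left side is at most $2\sqrt2+W\le C\theta$.
\end{proof}

Properties (i) and (iii) give an exponential estimate of the form used in~\cite{LeeChaEun}, with a constant that depends on $T$. These motions can serve as the shifted reference $(\tilde R_d,\tilde\Omega_d)$ in the tracking law of that paper. By~\cite[Theorem III.5]{LeeChaEun}, each of them is then locally exponentially stable. The tracking error is initially zero, so in the undisturbed system the feedback law produces exactly the input of Corollary~\ref{cor:stab}. The least order of the jump is thus reached within the framework of~\cite{LeeChaEun} by changing only the shifted reference.

\section{Numerical Example}

The body simulated in~\cite{LeeChaEun} has the principal moments $1$, $2$ and $3\,\mathrm{kgm^2}$. For it, $\nu=1/\sqrt3$, $P=\operatorname{diag}[\nu,\nu,1]$, and $\|P^{-1}\|_2\|P\MI^{-1}\|_2=1$ in SI units. Theorems~\ref{thm:LB} and~\ref{thm:tri} give
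\[
\frac\pi3W^2e^{-WT/(2\sqrt3)}\le J_*(T)\le Ce^{-WT/(2\sqrt3)}
\]
for large $T$. Lengthening the maneuver by the time of one revolution at the rate limit divides both bounds by $e^{\pi/\sqrt3}\approx6.1$. For a spherical body, the same reduction of the least jump requires multiplying the duration by about $2.5$.

\section{Conclusions}

We have determined the least jump of the torque with respect to the initial attitude, for long rest-to-rest maneuvers under fixed torque and rate limits. It is found exactly for a spherical body, and up to a constant factor for every other body. It decays quadratically, cubically or exponentially with the duration, according to whether the body has one, two or three distinct principal moments.

These results describe a limit of performance. The strategies for nonspherical bodies use exact knowledge of the inertia and spin the body through many revolutions. Only the jump of the torque becomes small, as some motions from arbitrarily close attitudes still separate by a half turn.

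The leading constants for axisymmetric and triaxial bodies remain to be determined. Other directions for future work are the exact exponent when only the torque is limited, and the effect of an unknown inertia or a constant disturbance.

\end{document}
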